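# Convergence of barrier regularized proximal methods for tame maximal monotone operators

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the Bregman proximal method for a monotone variational inequality on the nonnegative orthant when the regularization is a separable barrier, so that boundary solutions lie at infinite distance from every iterate. Suppose that the barrier has logarithmic order and that the operator is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For constant and moderately growing stepsizes, we prove that every bounded sequence generated by the method converges to a solution. The operator may be multivalued, and no paramonotonicity, uniqueness or strict complementarity is assumed. For the logarithmic barrier, the sequence is bounded whenever the solution set is nonempty and bounded. Convergence can fail for every barrier of higher power order and in every o-minimal structure that is not polynomially bounded. Thus, among barriers of power order, a growth condition introduced by Burachik, Scheimberg and Silva to solve the subproblems is exactly the condition for convergence on semialgebraic problems.

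*Keywords:* Maximal monotone operators; Generalized proximal methods; Convex regularizations; Logarithmic barrier; O-minimal structures

## 1. Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a maximal monotone operator, and let $N_C$ denote the normal cone operator of a closed convex set $C$. We consider the problem of finding $x$ such that
$$0\in T(x)+N_{\mathbb R^n_+}(x),\tag{1}$$
and write $S$ for its solution set. Monotone complementarity problems, optimality systems of convex programs and convex–concave games on polytopes all take this form. Generalized proximal methods replace (1) by the subproblems
$$0\in\lambda_kT(x^k)+\nabla f(x^k)-\nabla f(x^{k-1}),\tag{2}$$
where $f$ is a Legendre function whose domain has interior $\mathbb R^n_{++}$. Burachik, Scheimberg and Silva [6, Theorem 8] proved that these subproblems are solvable if $S\neq\emptyset$, $\operatorname{dom}T$ meets $\mathbb R^n_{++}$, and
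$$\sup_{z\in\mathbb R^n_{++}}\langle\nabla f(z)-\nabla f(y),w-z\rangle<\infty\quad\text{for all }y\in\mathbb R^n_{++},\ w\in\mathbb R^n_+.\tag{3}$$
They also showed that (3) is automatic when $f$ is finite on $\mathbb R^n_+$. Its real content therefore concerns barriers, such as $-\sum\log x_i$. We ask whether, for a barrier, the sequence defined by (2) converges.

The classical theory [5,10,22] rests on the decrease of the Bregman distance from a solution to the iterates, and uses paramonotonicity to treat boundary solutions. Orabona [18] proved convergence of an explicit entropic method for smooth convex–concave problems, again with a kernel that is finite on the boundary. The logarithmic–quadratic method [2] converges for general maximal monotone operators, but it is not of the form (2): the weight of its barrier vanishes as the iterates approach the boundary. For a fixed barrier, the Bregman distance from a boundary solution is infinite, and much less is known. Laude [13] proves convergence when there is an interior solution, and ergodic results otherwise. De Marchi, Malitsky and Taylor [8] obtain sharp rates for the objective values in convex minimization. Chen, Fan and So [7] prove convergence of the iterates for subanalytic objectives and kernels with closed domain, and show that their key inequality fails for the logarithmic barrier. Bolte and Pauwels [4] show that some restriction on the kernel is needed even for linear objectives.

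We answer the question for separable barriers of power order. Call $T$ *tame* if it is definable in a polynomially bounded o-minimal structure; semialgebraic operators are the basic example.

- If (3) holds and $T$ is tame, every bounded sequence generated by (2) converges to a solution, under the stepsize condition (7) below (Theorem 8). Each vanishing coordinate behaves like a negative power of $t_k=\lambda_1+\dots+\lambda_k$ or of an iterated logarithm of $t_k$. The theorem allows relative errors, and so covers the mirror-prox and optimistic methods for tame Lipschitz operators on polytopes (Corollary 9).
- Convergence for all operators definable in a given o-minimal structure holds if and only if the structure is polynomially bounded and (3) holds (Theorem 11).
- Without tameness, the method with the logarithmic barrier can have cluster points that are not solutions (Proposition 12).

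The proof replaces the missing fixed solution by a moving weighted center, whose weights lie on several logarithmic scales. It then excludes slow rotations by a scaling symmetry of a limit operator. Comparison with a moving path goes back to Attouch and Cominetti [1]. Weighted centers of monotone operators were studied in [14], their relation to proximal methods in [12], and o-minimality was applied to central paths in [11]. We also use an inequality modeled on Bénilan's integral solutions [3], Krylov–Bogolyubov averaging, and Opial's argument.

## 2. Barrier regularizations and tame operators

Products, quotients and inequalities of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $ca\le b\le Ca$.

**Definition 1.** A function $h\in C^2(0,\infty)$ with $h''>0$ is a *barrier of order* $q\ge2$ if, for some $\kappa>0$ and $\gamma\in(0,1)$,
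$$h''(s)=\kappa s^{-q}\bigl(1+O(s^\gamma)\bigr)\quad\text{as }s\downarrow0.$$
We put $f(x)=\sum_ih(x_i)$ for $x>0$, and $f=+\infty$ elsewhere. The Bregman distance of $f$ is
$$D(p,x)=\sum_iD_h(p_i,x_i),\qquad D_h(p,x)=\int_p^x(s-p)h''(s)\,ds.$$

For instance, $-\log s$ and $s^2/2-\log s$ have order $2$, and $1/s$ has order $3$. Each $D(\cdot,y)$ is a convex regularization associated to $\mathbb R^n_+$ in the sense of [6]. The term $(h'(z)-h'(y))(w-z)$ is positive only for $z$ between $w$ and $y$. It can be unbounded above only if $w=0$, and then it is of order $z^{2-q}$ near $0$. Hence *(3) holds if and only if $q=2$.*

We refer to [9] for o-minimal structures on the real field, and use freely their closure under first-order definitions, definable choice and the monotonicity theorem. Such a structure is *polynomially bounded* if each definable function of one variable is $O(t^r)$ at infinity for some $r$.

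**Definition 2.** An operator is *tame* if its graph is definable in a polynomially bounded o-minimal structure.

Examples are:

- affine and polynomial operators, and subdifferentials of semialgebraic convex or convex–concave functions;
- globally subanalytic operators, such as $\Phi+N_P$ with $\Phi$ analytic near a polytope $P$.

We assume throughout that
$$\operatorname{dom}T\cap\mathbb R^n_{++}\ne\emptyset.\tag{4}$$
Then $T+N_{\mathbb R^n_+}$ is maximal monotone [20] and agrees with $T$ on $\mathbb R^n_{++}$. We replace $T$ by this sum, so that $S=T^{-1}(0)$.

Polyhedra $\{u:Gu\le a\}$ with $G$ injective are covered as well. Given a maximal monotone $T_0$ whose domain contains a point with $Gu<a$, put $T(a-Gu)=\{v:-G^{\top}v\in T_0(u)\}$. This operator is maximal monotone, and tame if $T_0$ is. For it, (2) is the method for $T_0$ with kernel $f(a-Gu)$.

**Definition 3.** A *proximal sequence* consists of points $x^0>0$ and $x^k,y^k>0$, $k\ge1$, such that
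$$v^k\in T(y^k),\qquad\nabla f(x^k)=\nabla f(x^{k-1})-\lambda_kv^k,\tag{5}$$
and such that, with $d_k=D(y^k,x^{k-1})$, $d_k'=D(y^k,x^k)$ and some $\sigma\in[0,1)$,
$$\sup_l\sum_{k=1}^l(d_k'-\sigma d_k)<\infty.\tag{6}$$
The stepsizes are required to satisfy
$$\inf_k\lambda_k>0,\qquad\sum_k(\lambda_k/t_k)^2<\infty,\qquad\text{where }t_k=\lambda_1+\dots+\lambda_k.\tag{7}$$

The exact method (2) is the case $y^k=x^k$. Condition (6) is a cumulative form of the error criterion of Solodov and Svaiter [22]. Condition (7) holds if $\lambda_k\asymp k^r$ with $r\ge0$.

## 3. Convergence for logarithmic regularizations

In this section $h$ has order $2$, and "definable" refers to a fixed polynomially bounded structure in which $T$ is definable. Dividing $h$ and the $\lambda_k$ by $\kappa$, we may take $\kappa=1$ in the proofs. We first recall a result of Miller.

**Lemma 4** [15], [9, Section 4]. *Let $g:(0,\infty)\times\mathbb R^l\to\mathbb R$ be definable. There is a finite set of exponents such that, for each $u$, either $g(s,u)=0$ for all small $s$, or $g(s,u)\sim c(u)s^r$ as $s\downarrow0$, with $c(u)\neq0$ and $r$ in this set. The sets on which each alternative holds, the function $c$, and the powers $s^r$ that occur are definable.*

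For large $t$, put
$$\ell_0=t,\quad\ell_j=\log\ell_{j-1},\quad\mu_j=1/\ell_{j-1},\quad\beta_0=1,\quad\beta_j=\mu_1\cdots\mu_j.$$
Then $\beta_j=\ell_j'=-\mu_j'/\mu_j$ for $j\geq1$. Given $m\ge0$, write $\mu(t)=(\mu_1(t),\dots,\mu_m(t))$. We also use $\mu$ for a variable in $\mathbb R^m_{++}$. A *monomial* is a function $\mu^\theta=\prod\mu_j^{\theta_j}$ whose powers are definable. Along $\mu(t)$, monomials are ordered lexicographically, because $\mu_j$ is negligible with respect to every monomial in $\mu_{j+1},\dots,\mu_m$.

**Lemma 5.** *Let $g:\mathbb R^m_{++}\to\mathbb R$ be definable.*

(a) *Either $g(\rho\mu(t))$ is eventually zero for each $\rho\in\mathbb R^m_{++}$, or there are $c\ne0$ and a monomial such that $g(\rho\mu(t))\sim c\,(\rho\mu(t))^\theta$ for each $\rho\in\mathbb R^m_{++}$.*

(b) *The function $g(\mu(t))$ is eventually monotone.*

(c) *If $g(\mu(t))=o(\beta_m(t))$, then the series $\sum\lambda_k|g(\mu(t_k))|$ converges.*

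**Proof.** We prove (a) for functions of $(\mu_j,\dots,\mu_m)$ by downward induction, the case of no variables being trivial. Write $\mu'=(\mu_{j+1},\dots,\mu_m)$ and apply Lemma 4 in the variable $\mu_j$. By the induction hypothesis for indicator functions, one and the same alternative holds at $\rho'\mu'(t)$ for each $\rho'$ and all large $t$. Write it as $g(s,\mu')\sim c(\mu')s^r$, allowing $c\equiv0$.

Given $\varepsilon>0$, let $\tau(\mu')$ be the largest number in $(0,1]$ such that $|g-cs^r|\le\varepsilon|c|s^r$ for $0<s<\tau(\mu')$. This function is definable and positive. By induction, $\tau(\rho'\mu'(t))$ is of the order of a monomial in $\mu'(t)$, so it eventually exceeds $\rho_j\mu_j(t)$. Applying the induction hypothesis to $c$ gives (a).

The structure remains o-minimal when the exponential is adjoined [23], so (b) follows from the monotonicity theorem.

In (c), if $g(\mu(t))$ is not eventually zero, then (a) gives $g(\mu(t))=O(\beta_j\mu_j^\delta)$ for some $1\le j\le m$ and $\delta>0$. The function $\beta_j\mu_j^\delta=-(\mu_j^\delta)'/\delta$ is decreasing and integrable. $\square$

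We next find the scales on which the iterates will move. Consider a partition $\{1,\dots,n\}=I_1\cup\dots\cup I_m\cup B$, with $I=I_1\cup\dots\cup I_m$, and exponents $\alpha_i>0$ for $i\in I$. Define
$$z_i(\mu)=\mu_j^{\alpha_i},\quad b_i(\mu)=\alpha_i\beta_j\quad(i\in I_j),\qquad z_i=1,\quad b_i=0\quad(i\in B),\tag{8}$$
$$M_\mu(\xi)=z(\mu)\,T\bigl(z(\mu)\xi\bigr)-b(\mu)/\xi\qquad(\xi>0).\tag{9}$$
Each $M_\mu$ is monotone. We write $z(t),b(t),M_t$ for the values at $\mu(t)$. Note that $b=-z'/z$, $b=O(1/t)$ and $b'=O(1/t^2)$.

A *test path* is a pair $(\zeta(t),e(t))$, defined for large $t$, with $e(t)\in M_t(\zeta(t))$, where $\zeta(t)$ is a definable function of $\mu(t)$ that stays in a compact subset of $\mathbb R^n_{++}$. By Lemma 5(b), $\log\zeta(t)$ has finite variation near infinity, and $\zeta(t)$ has a positive limit.

**Proposition 6.** *Assume that $S$ is nonempty and bounded. There are a partition as above, with $m\le n$, and exponents $\alpha_i\in(0,1]$ with definable powers, for which some test path $(\zeta^*,e^*)$ has $e^*$ definable in $\mu$, $e^*\ge0$ and $e^*=o(\beta_m)$.*

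**Proof.** The range of $T$ is nearly convex [21, Theorem 12.41]. If $0$ were not interior to it, a nonzero normal vector at $0$ would be a recession direction of $S$. So $\varepsilon\mathbf 1\in\operatorname{rge}T$ for some $\varepsilon>0$. Given $w>0$, apply [6, Theorem 8] to $T-\varepsilon\mathbf 1$ and the regularization $\sum(\varepsilon x_i-w_i\log x_i)$. We obtain a unique $x(w)>0$ with $w/x(w)\in T(x(w))$, and the map $x(\cdot)$ is definable.

Suppose that $w$ and $w'$ agree outside an index set $R$, and put $x=x(w)$, $x'=x(w')$. In the inequality $\langle w/x-w'/x',x-x'\rangle\ge0$, the terms outside $R$ are nonpositive. Hence
$$\sum_{i\in R}\Bigl(w_i\frac{x_i'}{x_i}+w_i'\frac{x_i}{x_i'}\Bigr)\le\sum_{i\in R}(w_i+w_i').\tag{10}$$

Start with $R_0=R_1=\{1,\dots,n\}$ and $w^0=\mathbf 1$. Suppose that $I_1,\dots,I_{j-1}$ and their exponents have been chosen, that $R_j$ is the set of remaining indices, and that $x_i(w^{j-1})\asymp1$ on $R_j$. Put
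$$w^j_i=\alpha_i\beta_l\quad(i\in I_l,\ l<j),\qquad w_i^j=\beta_j\quad(i\in R_j).$$
The weights $w^{j-1}$ and $w^j$ agree outside $R_{j-1}$ and are $O(\beta_{j-1})$ on it. So (10) gives
$$c\mu_j\le x_i(w^j)\le C\qquad(i\in R_j).$$
Since $x(w^j)$ is a definable function of $\mu_1,\dots,\mu_j$, Lemma 5(a) forces $x_i(w^j)\asymp\mu_j^{a_i}$ with $a_i\in[0,1]$. Let $I_j=\{i\in R_j:a_i>0\}$, with $\alpha_i=a_i$ on $I_j$, and let $R_{j+1}=R_j\setminus I_j$. Stop at the first index $j=m+1$ with $I_j=\emptyset$, and put $B=R_{m+1}$.

For $1\le j\le m$, the weights $w^j$ and $w^{m+1}$ agree outside $R_j$, are $O(\beta_j)$ on $R_j$, and are of exact order $\beta_j$ on $I_j$. By (10), $x_i(w^{m+1})\asymp x_i(w^j)\asymp z_i$ on $I_j$. Thus $\zeta=x(w^{m+1})/z$ stays in a compact box $K_0\subset\mathbb R^n_{++}$. Moreover, $M_t(\zeta)$ contains $(w^{m+1}-b)/\zeta$, which is nonnegative and $O(\beta_{m+1})$.

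The closed set $\{(\zeta,e):\zeta\in K_0,\ 0\le e\in M_\mu(\zeta)\}$ depends definably on $\mu_1,\dots,\mu_m$ alone. Choose in it, definably, a pair with $|e|$ minimal. Then $|e|=O(\beta_{m+1})=o(\beta_m)$. $\square$

The following estimate replaces Fejér monotonicity. A superscript $k$ on $z,b,\zeta,e$ denotes the value at $t_k$. We put $\xi^k=y^k/z^k$ and $\psi(r)=\min\{1,(r-1)^2\}$.

**Lemma 7.** *Consider a proximal sequence and a test path. Let $p^k=z^k\zeta^k$ and $E_k=D(p^k,x^k)$. There is a summable sequence $\varepsilon_k\ge0$ such that, for large $k$,*
$$\begin{aligned}E_k\le{}&(1+\varepsilon_k)E_{k-1}+\varepsilon_k+d_k'-\tfrac{1+\sigma}2d_k\\&+\lambda_k\langle e^k,\zeta^k-\xi^k\rangle-\tfrac14\lambda_k\sum_{i\in I}b_i^k\,\psi(x_i^{k-1}/p_i^k).\end{aligned}\tag{11}$$

**Proof.** We need two scalar estimates. They use that $h''(s)\asymp s^{-2}$ on bounded intervals, and that $h'(s)=-1/s+O(s^{\gamma-1})$ on $(0,1]$.

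Let $p$ be bounded and $x>0$. Integrate $ph''(s)$ between $p$ and $x$, noting that $p\le2|s-p|$ outside $[p/2,2p]$. This gives $p|h'(x)-h'(p)|\le C+2D_h(p,x)$. The left side is the absolute value of the derivative of $D_h(p,x)$ with respect to $\log p$. So, for bounded $p$ and $p'$,
$$1+D_h(p',x)\le\exp\bigl(C|\log(p'/p)|\bigr)\bigl(1+D_h(p,x)\bigr).\tag{12}$$

Next, for $p\le1/4$ and $x,y>0$, let $\Gamma=p(h'(x)-h'(p))+1-y/p$. We claim that
$$\Gamma\le-\tfrac14\psi(x/p)+C\sqrt{D_h(y,x)}+Cp^\gamma\bigl(1+D_h(p,x)\bigr).\tag{13}$$
If $x\le p/4$, then $\Gamma\le-2+Cp^\gamma$. Otherwise, let $r=\min\{x/p,4\}$. When $y<rp$, we have $D_h(y,x)\ge\int_y^{rp}(s-y)h''(s)\,ds\ge c(r-y/p)^2$. So, for every $y$,
$$-y/p\le-r+C\sqrt{D_h(y,x)}.$$
If $x\le4p$, then $p(h'(x)-h'(p))=1-1/r+O(p^\gamma)$, and (13) follows from $2-r-1/r\le-\psi(r)/4$. If $x>4p$, then $r=4$ and
$$p(h'(x)-h'(p))\le p(h'(1)-h'(p))+p\bigl(h'(x)-h'(1)\bigr)_+\le1+Cp^\gamma+2pD_h(p,x),$$
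and (13) follows again.

By (5), for every $p>0$,
$$D(p,x^k)-D(p,x^{k-1})=d_k'-d_k+\lambda_k\langle v^k,p-y^k\rangle.\tag{14}$$
Since $(e^k+b^k/\zeta^k)/z^k\in T(p^k)$, monotonicity gives
$$\langle v^k,p^k-y^k\rangle\le\langle e^k,\zeta^k-\xi^k\rangle+\sum_{i\in I}b_i^k(1-y_i^k/p_i^k).$$
Put $\hat p^k=(\mathbf 1+\lambda_kb^k)p^k$. By convexity of $D(\cdot,x^{k-1})$,
$$D(p^k,x^{k-1})\le D(\hat p^k,x^{k-1})+\lambda_k\sum_{i\in I}b_i^kp_i^k\bigl(h'(x_i^{k-1})-h'(p_i^k)\bigr).$$
Because $b=-z'/z$, we have
$$\log(\hat p^k/p^{k-1})=\log(\zeta^k/\zeta^{k-1})+O(\lambda_k^2/t_k^2),$$
which is absolutely summable. Hence (12) gives $D(\hat p^k,x^{k-1})\le(1+\varepsilon_k)E_{k-1}+\varepsilon_k$ with $\varepsilon_k$ summable. It also gives $D(p^k,x^{k-1})\le C(1+E_{k-1})$.

Combine these relations with (14) at $p=p^k$, and apply (13) to each $i\in I$. The last term of (13) is absorbed into $\varepsilon_k$, since $b_iz_i^\gamma$ is decreasing and integrable. For the middle term, use
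$$C\lambda_kb_i^k\sqrt{d_k}\le\tfrac{1-\sigma}{2n}d_k+C'(\lambda_k/t_k)^2.$$
This proves (11). $\square$

We can now prove the main result. In contrast with [13, Theorem 3.14], all the solutions may lie on the boundary. In contrast with [7,8], the operator need not be a subdifferential.

**Theorem 8.** *Let $h$ be a barrier of order $2$, and let $T$ be a tame maximal monotone operator satisfying (4). Consider a proximal sequence (5)–(7), and assume one of the following:*

(i) *$\{x^k\}$ and $\{y^k\}$ are bounded;*

(ii) *$S$ is nonempty and bounded, and $\int_1^\infty sh''(s)\,ds=\infty$, as is the case for $h=-\log$.*

*Then $\{x^k\}$ and $\{y^k\}$ converge to the same solution $x^*$ of (1). Moreover, for each $i$ with $x_i^*=0$ there are $j\in\{1,\dots,n\}$, $\alpha_i\in(0,1]$ and $c_i>0$ such that*
$$x_i^k\sim c_i\,\ell_{j-1}(t_k)^{-\alpha_i}.$$

**Proof.** We proceed in eight steps.

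*Step 1. The rescaled sequence stays in a compact subset of $\mathbb R^n_{++}$.*

In case (i), add to $T$ the normal cone of $\{x\le R\mathbf 1\}$, where $R$ exceeds the supremum of all coordinates of the iterates. The new operator is tame and maximal monotone, and its domain is bounded, so its zero set is nonempty and bounded. The sequence still satisfies (5), and a zero with all coordinates below $R$ solves the original problem. Thus Proposition 6 applies in both cases. Fix its partition and exponents.

Apply Lemma 7 to $(\zeta^*,e^*)$. Since $e^*\ge0$, the inner product in (11) is at most $C|e^*(t_k)|$, and Lemma 5(c) applies to this bound. Summing (11), and using (6) and the discrete Gronwall inequality, we get
$$\sup_kE_k<\infty,\qquad\sum_k(d_k+d_k')<\infty,\qquad\sum_k\lambda_kb_i^k\psi(x_i^{k-1}/p_i^k)<\infty\quad(i\in I).\tag{15}$$
In case (ii), the first bound and the assumption on $h$ show that $\{x^k\}$ is bounded.

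For bounded $p$ and $x$, and all $y>0$, we have
$$D_h(p,x)\ge c\bigl(p/x-1-\log(p/x)\bigr),\qquad D_h(y,x)\ge c\,\psi(y/x).$$
It follows that $x^k\asymp z^k$, $y^k/x^k\to\mathbf 1$ and $y^k/x^{k-1}\to\mathbf 1$. Hence $\{\xi^k\}$ stays in a compact subset of $\mathbb R^n_{++}$, and $\xi^k-\xi^{k-1}\to0$. Also $\lambda_kz^kv^k=z^k(\nabla f(x^{k-1})-\nabla f(x^k))\to0$. Since $\inf\lambda_k>0$,
$$u^k:=z^kv^k-b^k/\xi^k\in M_{t_k}(\xi^k)\quad\text{tends to }0.$$
Fix a compact box $K\subset\mathbb R^n_{++}$ whose interior contains all cluster points of $\{\xi^k\}$ and the limit $\zeta^*(\infty)$.

*Step 2. A limit kernel and a limit measure.*

Let $F(\xi)=-\sum_{i\in I}\log\xi_i+\sum_{i\in B}h(\xi_i)$, with Bregman distance $D_F$. For $i\in I$, $z_i^2h''(z_is)\to s^{-2}$ locally uniformly. So, for any test path with limit $\zeta$, we have $E_k=D_F(\zeta,\xi^k)+o(1)$. In particular $E_k$ is bounded, and (11) and (15) give
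$$E_k-E_{k-1}\le\lambda_k\langle e^k,\zeta^k-\xi^k\rangle+\varepsilon_k,\tag{16}$$
with a new summable sequence $\varepsilon_k\ge0$. Since $\xi^k\in K$ for large $k$, (16) remains true if an element of $N_K(\zeta^k)$ is added to $e^k$.

Put $\xi(t)=\xi^k$ for $t\in(t_{k-1},t_k]$. Fix a large $t_*$, and let $\mathbb P_\tau$ be the probability measure on $[t_*,\tau]$ proportional to $\beta_m(t)\,dt$. Since $\int^\infty\beta_m=\infty$, these measures escape to infinity, and their weak limits below do not depend on $t_*$. Fix a sequence of values $\tau\to\infty$ along which the law of $\xi(t)$ under $\mathbb P_\tau$ converges weakly to a measure $\nu$.

Let $\Omega$ be the support of $\nu$ and $\bar\zeta$ its mean. Every point of $\Omega$ is a cluster point of $\{\xi^k\}$. Since $b_i\ge c\beta_m$ for $i\in I$, the last bound in (15) shows that
$$\xi_I=\zeta^*_I(\infty)\quad\text{for all }\xi\in\Omega.$$

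*Step 3. The main claim, and the choice of a time scale.*

Choose affinely independent points $a^0,\dots,a^d\in\Omega$ that span the affine hull of $\Omega$. We claim that, *for every small $\delta>0$, there is a test path with limit within $\delta$ of $a^0$ and with $e$ definable in $\mu$ and $o(\beta_m)$.*

We take $\delta$ so small that the closed $\delta$-balls about the $a^j$ lie in $\operatorname{int}K$, and that
$$|X-Y|\le C\sum_j\bigl|D_F(\hat a^j,Y)-D_F(\hat a^j,X)\bigr|\quad\text{whenever }X,Y\in\Omega,\ |\hat a^j-a^j|\le\delta.\tag{17}$$
To see that this is possible, let $G=\nabla F(X)-\nabla F(Y)$. Then $|G|\le C|X-Y|$ and $\langle G,X-Y\rangle\ge c|X-Y|^2$. Expanding $X-Y$ in the vectors $a^j-a^0$ gives $|X-Y|\le C\sum_j|\langle G,a^j-a^0\rangle|$. For small $\delta$, we may replace $a^j$ by $\hat a^j$ at the cost of doubling $C$. Finally, $\langle G,\hat a^j-\hat a^0\rangle$ is the difference of two of the expressions inside the absolute values in (17).

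Define
$$\varrho_j(\mu)=\min\{|e|:e\in M_\mu(\zeta),\ |\zeta-a^j|\le\delta\},$$
with the value $1$ if the set is empty. Since $a^j$ is a cluster point of $\{\xi^k\}$ and $u^k\to0$, we have $\liminf\varrho_j(\mu(t))=0$. By Lemma 5(b), $\varrho_j(\mu(t))\to0$. Definable choice gives test paths that attain these minima.

If $\max_j\varrho_j=o(\beta_m)$, the claim holds. Suppose not. By Lemma 5(a), there is then a monomial $\omega=\mu^\theta$ such that, along $\mu(t)$,
$$\max_j\varrho_j\asymp\omega,\qquad\omega\to0,\qquad\beta_m=O(\omega).$$
Steps 4–6 derive a contradiction.

*Step 4. The limit operator at scale $\omega$ has a scaling symmetry.*

Let $A_\mu=\omega(\mu)^{-1}M_\mu+N_K$. For large $t$, the domain of $M_t$ meets $\operatorname{int}K$ at $\zeta^*(t)$, so $A_{\mu(t)}$ is maximal monotone [20]. For each $w$, the point $(\mathrm{Id}+A_{\mu(t)})^{-1}(w)\in K$ is a definable function of $\mu(t)$, and so it converges. The limit map is firmly nonexpansive. By Minty's theorem it is the resolvent of a maximal monotone operator $A$, whose domain lies in $K$.

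Every limit, as $t\to\infty$, of points of $\operatorname{gph}A_{\mu(t)}$ lies in $\operatorname{gph}A$. Conversely, every $(\zeta,\eta)\in\operatorname{gph}A$ is the limit of a definable path in $\operatorname{gph}A_{\mu(t)}$, obtained by taking $w=\zeta+\eta$. By Lemma 5(a), it is also the limit of a path in $\operatorname{gph}A_{\rho\mu(t)}$, for each $\rho>0$. The minimizing paths of Step 3, with $e$ divided by $\omega$, are bounded and definable. Their limits give points $\hat a^j\in\operatorname{dom}A$ with $|\hat a^j-a^j|\le\delta$.

Let $j$ be the least index with $\beta_j=O(\omega)$, so that $1\le j\le m$. The monomial $\omega/\beta_{j-1}$ tends to zero and is at least $c\mu_j$. It therefore involves only $\mu_j,\dots,\mu_m$, and $\theta_l\ne0$ for some $l\ge j$.

Let $\rho$ have $l$-th coordinate $1+\varepsilon$ and all other coordinates $1$, and let $r=z(\rho)$. Then $r_B=\mathbf 1$, $r=\mathbf 1+O(\varepsilon)$, and (9) gives
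$$M_\mu(r\zeta)=\frac{M_{\rho\mu}(\zeta)}r+\frac{b(\rho\mu)-b(\mu)}{r\zeta}.$$
The vector $b(\rho\mu)-b(\mu)$ equals $\varepsilon b(\mu)$ on $I_l\cup\dots\cup I_m$ and vanishes elsewhere. Since $l\ge j$, its quotient by $\omega$ converges along $\mu(t)$ to $\varepsilon g$, where $g$ does not depend on $\varepsilon$ and $g_B=0$. Also $\omega(\rho\mu)=(1+\varepsilon)^{\theta_l}\omega(\mu)$.

Divide the last display by $\omega(\mu)$ and pass to the limit along a path in $\operatorname{gph}A_{\rho\mu(t)}$. If $\eta\in A(\zeta)$, $\zeta\in\operatorname{int}K$ and $\eta_I=0$, we obtain
$$(1+\varepsilon)^{\theta_l}\eta+\frac{\varepsilon g}{r\zeta}\in A(r\zeta)\quad\text{for all small }|\varepsilon|.\tag{18}$$

*Step 5. An inequality on time windows.*

For $s\ge0$, define $t[s]$ by $\int_t^{t[s]}\omega=s$. In the variable $\int_{t_*}^t\omega$, the map $t\mapsto t[s]$ is a translation. In that variable, the density of $\mathbb P_\tau$ is the bounded, eventually monotone function $\beta_m/\omega$, restricted to an interval and divided by a constant that tends to infinity. The translation therefore changes $\mathbb P_\tau$ by $o(1)$ in total variation. So $\xi(t[s])$ also has limit law $\nu$.

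For $s>0$, let $\pi_s$ be any weak cluster point, along our sequence of values $\tau$, of the laws of
$$\Bigl(\xi(t),\ \xi(t[s]),\ \frac1s\int_0^s\xi(t[s'])\,ds'\Bigr).$$
Write $(X,Y,Z)$ for the coordinates, and $\mathbb E$ for integration against $\pi_s$. Then $X$ and $Y$ have law $\nu$, and $\mathbb EZ=\bar\zeta$. On the support of $\pi_s$ we have $X,Y\in\Omega$ and $X_I=Y_I=Z_I=\zeta_I^*(\infty)$.

Put $\Delta(\zeta)=D_F(\zeta,Y)-D_F(\zeta,X)$, so that $\mathbb E\Delta(\zeta)=0$. We assert that, on the support of $\pi_s$,
$$\Delta(\zeta)\le s\langle\eta,\zeta-Z\rangle\quad\text{for all }(\zeta,\eta)\in\operatorname{gph}A.\tag{19}$$
Indeed, take a definable path in $\operatorname{gph}A_{\mu(t)}$ converging to $(\zeta,\eta)$, and let $E(t)$ interpolate the corresponding $E_k$ linearly. Then $E(t)=D_F(\zeta,\xi(t))+o(1)$. Since $t_{k-1}/t_k\to1$, (16) gives, on $(t_{k-1},t_k)$,
$$E'(t)\le\omega(t)\bigl(\langle\eta,\zeta-\xi(t)\rangle+o(1)\bigr)+\varepsilon_k/\lambda_k.$$
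Integrate over $[t,t[s]]$. Every point of the support is a limit of the above triples as $t\to\infty$, so (19) follows.

In particular, $\Delta(\hat a^j)\le Cs$. As this function has mean zero, $\mathbb E|\Delta(\hat a^j)|\le2Cs$. By (17), $\mathbb E|Y-X|\le Cs$, with $C$ independent of $s$ and of the cluster point $\pi_s$. Hence $\limsup_\tau\int|\xi(t[s])-\xi(t)|\,d\mathbb P_\tau\le Cs$ along our sequence. Averaging this over $s'\in(0,s)$ and using Fatou's lemma, we get
$$\mathbb E\bigl(|Y-X|+|Z-X|\bigr)\le Cs.\tag{20}$$

*Step 6. Every point of $\Omega$ is a zero of $A$.*

Taking means in (19) gives $\langle\eta,\zeta-\bar\zeta\rangle\ge0$ on $\operatorname{gph}A$, so $0\in A(\bar\zeta)$. Then (19) gives $\Delta(\bar\zeta)\le0$. This function has mean zero, so it vanishes on the support. The map $\zeta\mapsto\Delta(\zeta)$ is affine, and therefore
$$\Delta(\zeta)=s\langle H,\zeta-\bar\zeta\rangle,\qquad H=\frac{\nabla F(X)-\nabla F(Y)}s,\qquad H_I=0.\tag{21}$$
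Taking $\zeta=X$ gives $0\le\langle H,X-\bar\zeta\rangle=D_F(X,Y)/s\le C|X-Y|^2/s$.

Let $U$ be a closed ball centered at a point of $\Omega$, so that $\nu(U)>0$. By (20) and Markov's inequality, there is $R$ such that, for each $s$, some point of the support of $\pi_s$ satisfies
$$X\in U,\qquad|Y-X|+|Z-X|\le Rs.$$
For these points $H$ is bounded. Along a sequence $s\to0$, let $(X,H)\to(\zeta',\eta')$; then $Z\to\zeta'$ as well. We have
$$\zeta'\in\Omega\cap U,\qquad\eta_I'=0,\qquad\langle\eta',\zeta'-\bar\zeta\rangle=0.$$
By (19) and (21), $\langle\eta-\eta',\zeta-\zeta'\rangle\ge0$ on $\operatorname{gph}A$. So $\eta'\in A(\zeta')$. Since $U$ is arbitrary, the points $\zeta'$ obtained in this way are dense in $\Omega$.

Now fix such a pair $(\zeta',\eta')$ and any $s>0$. Both sides of (19) for this pair have mean zero. Hence, on the support of $\pi_s$,
$$\Delta(\zeta')=s\langle\eta',\zeta'-Z\rangle.$$
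Apply (19) to the scaled pair given by (18). Since $H_I=0$, we have $\Delta(r\zeta')=\Delta(\zeta')$. Since $\eta'_I=0$ and $Z_I=\zeta_I'$, we obtain
$$\Delta(\zeta')\le(1+\varepsilon)^{\theta_l}\Delta(\zeta')+s\varepsilon\sum_{i\in I}g_i(1-1/r_i)=(1+\varepsilon)^{\theta_l}\Delta(\zeta')+O(\varepsilon^2).$$
This holds for $\varepsilon$ of both signs, and $\theta_l\ne0$. So $\Delta(\zeta')=0$.

By density, $\Delta$ vanishes on $\Omega$. In particular $D_F(X,Y)=\Delta(X)=0$, so $X=Y$ and $\Delta\equiv0$. Then (19) and maximality give $0\in A(Z)$ at every point of the support. Returning to the points selected above and letting $s\to0$, we get $0\in A(\zeta')$. By density again, $\Omega\subset A^{-1}(0)$.

Thus each $a^j\in\operatorname{int}K$ is the limit of a test path with $e=o(\omega)$. This gives $\max_j\varrho_j=o(\omega)$, a contradiction. The claim of Step 3 is proved.

*Step 7. The sequence converges.*

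Take a path given by the claim, with limit $\zeta$. By (16) and Lemma 5(c), $E_k$ converges, and hence so does $D_F(\zeta,\xi^k)$. Thus $D_F(\zeta,a)=D_F(\zeta,a^0)$ for every cluster point $a$ of $\{\xi^k\}$. Letting $\delta\to0$ gives $D_F(a^0,a)=0$. So $\xi^k\to a^0$, and $x^k/z^k\to a^0$ as well. This proves that $x^k$ and $y^k$ have a common limit $x^*$, with the stated asymptotics.

*Step 8. The limit is a solution.*

Let $w\in T(p)$, so that $p\ge0$, and put $G(x)=f(x)+\langle\nabla f(x),p-x\rangle$. Identity (14) holds with $-G$ in place of $D(p,\cdot)$. Together with monotonicity and (15), it gives
$$\sum_{k\le l}\lambda_k\langle w,y^k-p\rangle\le\sum_{k\le l}\lambda_k\langle v^k,y^k-p\rangle\le C+G(x^l).$$
By (3) and boundedness, $G(x^l)\le f(x^l)+C$. Since $x_i^l\ge c/t_l$, this is at most $C\log t_l$ for large $l$. Divide by $t_l$ and let $l\to\infty$. We get $\langle w,x^*-p\rangle\le0$, and maximality gives $0\in T(x^*)$. $\square$

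The criterion (6) also covers two explicit methods, the mirror-prox method [17] and optimistic mirror descent [19].

**Corollary 9.** *Let $P=V\cap\mathbb R^n_+$ be bounded, where $V$ is an affine subspace meeting $\mathbb R^n_{++}$. Let $\Phi:P\to\mathbb R^n$ be tame, monotone and $L$-Lipschitz. Let $h$ be a barrier of order $2$, and let $\kappa_0>0$ be a lower bound for $h''$ on $(0,\max_{x\in P}\|x\|_\infty]$. Starting from $y^0=x^0\in P\cap\mathbb R^n_{++}$, put*
$$y^k=\operatorname*{argmin}_{u\in P}\{\lambda\langle g^k,u\rangle+D(u,x^{k-1})\},\qquad x^k=\operatorname*{argmin}_{u\in P}\{\lambda\langle\Phi(y^k),u\rangle+D(u,x^{k-1})\}.$$
*Suppose that either $g^k=\Phi(x^{k-1})$ and $0<\lambda L<\kappa_0$, or $g^k=\Phi(y^{k-1})$ and $0<2\lambda L<\kappa_0$. Then both sequences converge to the same zero of $\Phi+N_P$.*

**Proof.** The operator $T=\Phi+N_P$ is tame and maximal monotone [20], and (5) holds. The two optimality conditions give
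$$d_k'+D(x^k,y^k)=\lambda\langle\Phi(y^k)-g^k,y^k-x^k\rangle.$$
By strong convexity, $d_k'\le\lambda^2|\Phi(y^k)-g^k|^2/(2\kappa_0)$. Let $\vartheta=\lambda L/\kappa_0$. In the first case, $d_k'\le\vartheta^2d_k$. In the second, $d_k'\le2\vartheta^2(d_k+d_{k-1}')$ with $d_0'=0$, so (6) holds with $\sigma=2\vartheta^2/(1-2\vartheta^2)<1$. Theorem 8(i) applies. $\square$

Two linear examples illustrate the theorem. In both, we use (2) with $h=-\log$ and $\lambda_k=1$.

- Let $T(x)=(x_2,1-x_1)$, so that $S=[0,1]\times\{0\}$. Here $x(w)=(w_1/(w_1+w_2),\,w_1+w_2)$, and Proposition 6 gives $I_1=\{2\}$, $I_2=\{1\}$, with both exponents equal to $1$. Hence $x_1^k\asymp1/\log k$ and $x_2^k\asymp1/k$. The iterates tend to the origin, although the central path tends to $(1/2,0)$.
- Let $T(x)=(-x_2,x_1)$, so that $S=\mathbb R_+\times\{0\}$. Then $1/x_1^k=1/x_1^{k-1}-x_2^k$ and $1/x_2^k=1/x_2^{k-1}+x_1^k$. If $x_1^k$ were bounded, we would have $x_2^k\ge c/k$ and $1/x_1^k\to-\infty$, which is absurd. So boundedness of $S$ cannot be dropped from (ii).

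## 4. Failure of convergence for special problems

We now show that the assumptions on the barrier and on the operator are both needed. All the examples use the exact method (2) with $\lambda_k=1$. They have the form $T=\Phi+N_Q$, where $\Phi$ is monotone and $C^1$ on a compact convex set $Q\subset\mathbb R^n_+$ with nonempty interior. Such a $T$ is maximal monotone with bounded domain. So $S$ is nonempty and bounded, and the subproblems are uniquely solvable for every barrier [20].

**Proposition 10.** *Let $h$ be a barrier of order $q$. There is an operator of this form on $\mathbb R^3$ for which (2) generates a bounded sequence that does not converge. It is semialgebraic if $q>2$, and definable in the real exponential field if $q=2$.*

**Proof.** If $q>2$, choose a rational $r\in(1+q/2,q]$ and put
$$a(s)=s^r,\qquad g(s)=r^2s^{2r-2}.$$
If $q=2$, put
$$a(s)=s^2/|\log s|,\qquad g(s)=9s^2/\log^2s,\qquad a(0)=g(0)=0.$$
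In both cases, $a$ and $g$ are $C^1$ on some interval $[0,\bar s]$, on which $a^2$, $a'^2$ and $g'^2$ are at most $g$.

Write $x=(s,\mathbf 1+u)$ with $u\in\mathbb R^2$, and let $u^\perp=(-u_2,u_1)$. Define
$$Q=\{0\le s\le\bar s,\ |u|\le1/2\},\qquad\Phi(x)=\bigl(s,\ a(s)u^\perp+g(s)u\bigr).$$
The quadratic form of the Jacobian of $\Phi$ in the direction $(\dot s,\dot u)$ is
$$\dot s^2+\dot s\,\langle a'u^\perp+g'u,\dot u\rangle+g|\dot u|^2.$$
It is nonnegative because $|a'u^\perp+g'u|^2\le g/2$. So $\Phi$ is monotone.

Start from $s_0\in(0,\bar s)$ and a small $u^0\ne0$. The first coordinate satisfies $h'(s_{k-1})-h'(s_k)=s_k$ and decreases to $0$. By the mean value theorem, $s_{k-1}-s_k=o(s_k)$, and then $s_{k-1}-s_k\sim s_k^{q+1}/\kappa$. Thus $s_k^{-q}-s_{k-1}^{-q}\to q/\kappa$, and $s_k\asymp k^{-1/q}$. In both cases, $a_k=a(s_k)$ and $g_k=g(s_k)$ satisfy
$$\sum a_k=\infty,\qquad\sum g_k<\infty.$$

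Let $\varphi(u)=h(1+u_1)+h(1+u_2)$ and $W(u)=D_\varphi(0,u)$, so that $W(u)\asymp|u|^2$ on the disk. The iteration reads
$$\nabla\varphi(u^{k-1})-\nabla\varphi(u^k)=a_k(u^k)^\perp+g_ku^k+n^k,$$
where $n^k$ is normal to the disk at $u^k$. As in (14),
$$W(u^{k-1})-W(u^k)=D_\varphi(u^k,u^{k-1})+g_k|u^k|^2+\langle n^k,u^k\rangle\ge0.$$
Since $u^0$ is small, the iterates stay in the open disk, and $n^k=0$. Hence $|u^k-u^{k-1}|\le C(a_k+g_k)|u^k|$, and so $W(u^{k-1})\le(1+Cg_k)W(u^k)$. Therefore $u^k$ stays away from $0$.

If $u^k$ converged to some $u$, then $u\ne0$ and
$$\langle\nabla\varphi(u^{k-1})-\nabla\varphi(u^k),u^\perp\rangle=a_k\bigl(|u|^2+o(1)\bigr)+O(g_k).$$
The left side has bounded partial sums and the right side does not. $\square$

Combining the two directions gives the announced characterization.

**Theorem 11.** *Let $\mathfrak S$ be an o-minimal structure on the real field, and let $h$ be a barrier of order $q\ge2$. The following are equivalent:*

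(a) *for every $n$ and every maximal monotone operator on $\mathbb R^n$ definable in $\mathfrak S$, each bounded sequence generated by (2) with $\lambda_k=1$ converges;*

(b) *$\mathfrak S$ is polynomially bounded and $f$ satisfies (3).*

*In that case, the limit solves (1).*

**Proof.** Recall that (3) means $q=2$. So (b) implies (a) and the last assertion, by Theorem 8. If $q>2$, Proposition 10 contradicts (a), since $\mathfrak S$ contains all semialgebraic sets. If $q=2$ and $\mathfrak S$ is not polynomially bounded, then $\mathfrak S$ defines the exponential function [16], and Proposition 10 applies again. $\square$

For general monotone operators, the iterates need not even approach the solution set.

**Proposition 12.** *Let $h=-\log$. For some $n$, there is an operator $\Phi+N_Q$ of the above form for which (2) generates a sequence with a cluster point outside $S$.*

**Proof.** For real $\tau$, define
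$$U(\tau)=\tau\bigl(2+\sin(2\log\tau)\bigr),\qquad V(\tau)=1+U(\tau)-U(\tau-1)\quad(\tau\ge3),$$
$$\Theta(\tau)=\frac1{V(\tau)}-\frac1{V(\tau-1)}+\frac1{U(\tau)}-\frac{V(\tau)}\tau\quad(\tau\ge4).$$
Since $U'=2+\sin(2\log\tau)+2\cos(2\log\tau)$, we have $3-\sqrt5\le V\le3+\sqrt5$ and $\liminf_kV(k)=3-\sqrt5$. Also $V'=O(\tau^{-1})$ and $V''=O(\tau^{-2})$, so $\Theta=O(\tau^{-1})$ and $\Theta'=O(\tau^{-2})$. Therefore $\chi(s)=\Theta(s^{-2})$, with $\chi(0)=0$, is $C^1$ on $[0,1/2]$ and satisfies $|\chi'(s)|\le Cs$.

Let $\phi(s)=s/(1+\sqrt{1-s^2})$. Then $\phi'\ge1/2$ and $\phi(k^{-1/2})=\sqrt k-\sqrt{k-1}$. On $Q=[0,1/2]^d\times[0,1]\times[0,6]$, define
$$\Phi(w,u,v)=\bigl(\phi(w_1),\dots,\phi(w_d),\ v-1,\ -u+\bar w^2v+\chi(\bar w)\bigr),$$
where $\bar w$ is the mean of the $w_i$. Consider a direction $(\dot w,\dot u,\dot v)$, and let $\zeta$ be the mean of the $\dot w_i$. The quadratic form of the Jacobian in this direction is at least
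$$\tfrac d2\zeta^2+\bar w^2\dot v^2-C\bar w|\zeta\dot v|,$$
with $C$ independent of $d$. So $\Phi$ is monotone for large $d$.

For $k\ge5$, the points
$$x^k=\bigl(k^{-1/2},\dots,k^{-1/2},\,1/U(k),\,V(k)\bigr)$$
lie in $\operatorname{int}Q$. For $k\geq6$ they satisfy $1/x^k-1/x^{k-1}=\Phi(x^k)$, which is (2). They cluster at $(0,\dots,0,0,3-\sqrt5)$. At this point the $u$-component of $\Phi$ equals $2-\sqrt5<0$, while $u$ can be increased within $Q$. So this point is not a solution. $\square$
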